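# Optimal coalition building is explosive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal must merge $N$ single players into one coalition by time $1$, buying links that are offered at random times and prices. Coalitions never split. Either each link is offered once, in random order and at an independent uniform price, or the offers form Poisson processes. The first case is the online minimum spanning tree problem on the complete graph. In both cases we prove that, for some $\alpha>0$, under an optimal policy the largest coalition has at most $N^{1-\alpha}$ members at time $1-N^{-\alpha}$, with high probability. Building a giant coalition at a fixed time before the deadline costs a constant extra amount. In the mean field limit, every optimal trajectory solves a Smoluchowski equation with kernel at most $2(i+j)/(1-t)$. It conserves mass on $[0,1)$, its susceptibility lies between $(1-t)^{-2}$ and $(1-t)^{-4}$, and all the mass gels at $t=1$. The proof rests on an invariant cone for the adjoint equation.

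## 1 Introduction

We study a principal who steers the merging of many small players, and ask what the coalitions look like when she acts optimally.

Controlled coalition building was formulated by Kolokoltsov [11]. Cecchin and Kolokoltsov [6] related the $N$-player problem to an optimal control problem for the Smoluchowski equation in $\ell^1$, using the method of Gast, Gaujal and Le Boudec [10]. Their merging rates are bounded, so a coalition containing a positive fraction of the players cannot form in finite time. If merges come from meetings between individuals, the natural rate for coalitions of sizes $i$ and $j$ is proportional to $ij$. Such a *giant* coalition can then appear; this is called gelation. We determine when a principal who wants the grand coalition, and pays for each merge, lets it appear.

This question belongs to a classical problem. Give the edges of the complete graph independent uniform prices. The expected cost of the minimum spanning tree tends to $\zeta(3)$ [8], and Kruskal's algorithm creates a giant component after about half of its merges. Aldous, Angel and Berestycki [2] considered the online version, where each edge must be accepted or rejected when it is seen. They gave the asymptotic bounds $1.368$ and $4$, conjectured that the optimal cost converges, and compared the optimal algorithm with a time-inhomogeneous coalescent. Frieze and Pegden [9] obtained a cost below $2\zeta(3)$ by first growing a giant component and then attaching the remaining trees to it. We are not aware of an earlier result on the phase transition of the optimal algorithm.

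A transition in which the giant appears in one macroscopic jump is called explosive [1]. Riordan and Warnke [13] proved that it cannot occur in Achlioptas processes. It does occur for certain prescribed rules [12], and in the additive coalescent the giant forms only during the last $o(N)$ merges [3]. Here no rule is prescribed, and the jump results from minimizing cost.

Optimal control of the deterministic coagulation–fragmentation equation was studied by Sartor [15], for a scalar control and non-gelling kernels.

### Contribution and structure of the paper

We show that the optimal principal postpones the giant until a polynomially short time before the deadline. We also give a lower bound on the price of building it earlier. In particular, every policy that grows a giant during a fixed initial part of the horizon, as in [9], loses a constant.

The reason is an exact inequality. Let $\psi_k(t)$ be the marginal cost of one more coalition of size $k$, multiplied by $N$. We prove that $k\psi_k(t)$ is nonincreasing in $k$, and deduce
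$$\psi_k(t)\le \frac{2}{k(1-t)}.$$
The right side is the cost of attaching the coalition to a giant containing almost everybody. The bound holds even when there is no giant, and it forces the optimal merging rates to grow at most linearly.

The convergence of the optimal cost conjectured in [2] comes out of the argument, with a polynomial rate. We do not prove uniqueness of the optimal trajectory or determine the exact susceptibility exponent.

Section 2 describes the model. Section 3 introduces two auxiliary systems and states the results. Section 4 contains the proofs.

## 2 Model and assumptions

### 2.1 The space $S$ and the cone $\mathcal P$

Let $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. As in [6], the state space is the compact subset of $\ell^1$
$$S=\Big\{x: x_k\ge0,\ \sum_k kx_k\le1\Big\}.$$
A state $x$ defines a probability on $\bar{\mathbb N}$ by $\rho_k=kx_k$ and $\rho_\infty=1-\sum_k kx_k$. We call $\rho_\infty$ the gel. The unit vectors are denoted by $e_k$. For symmetric arrays $a,b$ put
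$$\langle a,b\rangle_x=\sum_{i,j\in\bar{\mathbb N}}a_{ij}b_{ij}\rho_i\rho_j,\qquad \|a\|_x^2=\langle a,a\rangle_x .$$
For a sequence $\psi$, with the convention $\psi_\infty=0$, put
$$\Delta_{ij}\psi=\psi_i+\psi_j-\psi_{i+j},\qquad H(x,\psi)=\tfrac14\|\Delta\psi\|_x^2,\qquad \Gamma(x,\psi)=\sum_{k<\infty}k\psi_k\rho_k .$$

**Notation 1.** $\mathcal P$ is the convex cone of sequences $\psi$ such that $k\psi_k$ is nonnegative and nonincreasing in $k$.

**Lemma 1.** *For $\psi\in\mathcal P$ and $i,j\in\bar{\mathbb N}$,*
$$\tfrac34(\psi_i+\psi_j)\le\Delta_{ij}\psi\le\psi_i+\psi_j,\qquad (\Delta_{ij}\psi)^2\ge\psi_i^2+\psi_j^2 .$$

*Proof.* This is clear if an index is infinite. Otherwise $\psi_{i+j}\le\frac{i}{i+j}\psi_i$ and $\psi_{i+j}\le\frac{j}{i+j}\psi_j$. Multiplying by $\psi_j$ and $\psi_i$ respectively and adding gives
$$\psi_{i+j}(\psi_i+\psi_j)\le\psi_i\psi_j\le\tfrac14(\psi_i+\psi_j)^2.$$
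The first claim follows at once, and the second on expanding the square. ∎

### 2.2 System of small players

There are $N\ge2$ players. An *offer* consists of a pair of players, a time $t$ and a price $w$. Its *scaled price* is $p=Nw$. We consider two models.

- **(R)** Each pair $e$ is offered once, at time $T_e$ and price $w_e$. All these variables are independent and uniform on $[0,1]$.
- **(P)** The offers $(t,w)$ of different pairs form independent Poisson processes of unit intensity on $[0,1)\times(0,\infty)$.

Model (R) is the online spanning tree problem with edges in random order. The coalitions are the components of the graph of accepted offers.

**Notation 2.** A *policy* accepts or rejects each offer on arrival, using the past, the offer itself and independent randomization. It accepts only offers joining different coalitions, which we call *merges*. It must leave a single coalition at time $1$, almost surely. The total price paid is $J$. The optimal value is $V^N=\inf EJ$, and the *excess* of a policy is $\eta=EJ-V^N$.

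**Notation 3.** At time $t$, the number of coalitions of size $k$ is $NX^N_k(t)$ and the largest size is $L^N(t)$. The fraction of players in coalitions of size greater than $B$ is $G_B(t)$.

Suppose that in (P) an offer between coalitions of sizes $i,j$ is accepted when $p\le a_{ij}$. They then merge at rate $ij\,a_{ij}/N$. This is the chain of [6], without splitting and with unbounded rates.

### 2.3 Limiting system

Thresholds $a_{ij}(t)$ lead to the Smoluchowski equation with gel,
$$\dot x_k=f_k(x,a):=-\tfrac12\langle a,\Delta e_k\rangle_x=\frac12\sum_{i+j=k}a_{ij}\rho_i\rho_j-\rho_k\sum_{j\in\bar{\mathbb N}}a_{kj}\rho_j. \tag{1}$$

**Notation 4.** A *flow* is a pair $(x,a)$, where $a$ is measurable, symmetric and nonnegative, $x:[0,1]\to S$ solves (1) in integral form, $x(0)=e_1$, $x(1)=0$, and the cost
$$\mathcal A(x,a)=\frac14\int_0^1\|a(t)\|_{x(t)}^2\,dt$$
is finite. The infimum of $\mathcal A$ is $\gamma$. A flow attaining it is *optimal*.

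For an integer $B\geq1$ let $\chi_B(x)=\sum_{i\in\bar{\mathbb N}}\min(i,B)\rho_i$. The *susceptibility* is $\chi=\sup_B\chi_B$. It can be finite only if $\rho_\infty=0$.

**Lemma 2.** *If (1) holds for $k<B$, then*
$$\frac{d}{dt}\chi_B=\sum_{i<B}\ \sum_{j\in\bar{\mathbb N}} i\min(j,B-i)\,a_{ij}\rho_i\rho_j. \tag{2}$$
*If $a=\Delta\psi$ with $\psi\in\mathcal P$, the right side is at most $2\psi_1\chi_B$.*

*Proof.* Differentiate $\chi_B=B-\sum_{k<B}k(B-k)x_k$ and use the symmetry of $a$. For the bound, use $a_{ij}\le\psi_i+\psi_j$, $i\psi_i\le\psi_1$ and $\min(j,B)\psi_j\le\psi_1$. Each term is then at most $\psi_1(\min(j,B)+i)\rho_i\rho_j$. ∎

### 2.4 Assumptions in the model

Throughout the paper:

- **(H1)** the initial coalitions are the $N$ singletons;
- **(H2)** the offers follow model (R) or model (P);
- **(H3)** coalitions never split, and $J$ is the only cost.

The letters $C,c$, without indices, denote positive absolute constants unless otherwise stated. We set $\kappa=1/600$; this exponent is not optimized.

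## 3 Mean field limit and time of gelation

#### First auxiliary system

This is a finite-dimensional control problem with a penalty in place of the terminal constraint. Fix an integer $K\ge2^{20}$ and put
$$\sigma=K^{-1/5},\qquad \theta(t)=1-t+\sigma .$$
Let $\pi_K$ set the coordinates beyond $K$ to zero, and let $S_K=\pi_KS$. Thus sizes greater than $K$ are counted as gel. They form the class $\infty$ in the set of *classes* $I_K=\{1,\dots,K,\infty\}$. Vectors of $\mathbb R^K$ are extended by zero. For such a vector, $\Delta_{ij}\psi$ depends only on the classes of $i$ and $j$.

The controls are measurable symmetric arrays $b_{ij}(t)\in[0,4/\sigma]$, $i,j\in I_K$. The dynamics is $\dot z_k=f_k(z,b)$ for $k\le K$. Both $S_K$ and its interior in $\mathbb R^K$ are invariant, because $\dot z_k\ge-4kz_k/\sigma$ and $\rho_\infty$ is nondecreasing. Define
$$W(t_0,z_0)=\inf_b\Big\{\frac14\int_{t_0}^1\|b\|_z^2\,dt+\frac2\sigma\sum_{k\le K}\frac{z_k(1)}{k}\Big\},\qquad W_K=W(0,e_1),$$
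where $z(t_0)=z_0$.

#### Second auxiliary system

This is a pruned copy of the $N$-player system under a given policy. Its *blocks* start as singletons. Suppose the policy makes a merge at time $t$ and scaled price $p$, with endpoints in the blocks $A,A'$. The blocks are joined if
$$p\le\frac{5}{2(1-t)}\Big(\frac1{|A|}+\frac1{|A'|}\Big). \tag{3}$$
Otherwise the merge is *dropped*. Every block is contained in a coalition.

### 3.1 Main results

The first theorem bounds the mass of large coalitions under any policy in terms of its excess.

**Theorem 1.** *Under (H1)–(H3), for every $N\geq2$, every policy with excess $\eta$, every $\tau\in(0,1]$ and every real $B\ge1$,*
$$E\,G_B(1-\tau)\le\frac1{B\tau^6}+2B^2\big(\eta+CN^{-\kappa}\big).$$

**Corollary 1.** *Under (H1)–(H3), consider a sequence of policies with excesses $\eta_N$.*

1. *If $\eta_N\le N^{-\kappa}$, in particular if the policies are optimal, then with $\alpha=\kappa/36$*
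$$P\big(L^N(1-N^{-\alpha})\le N^{1-\alpha}\big)\to1 .$$
2. *If $\varepsilon,\tau\in(0,1]$ are fixed and $EL^N(1-\tau)\ge\varepsilon N$ for all large $N$, then $\liminf\eta_N\ge\varepsilon^3\tau^{12}/16$.*

*Proof.* We have $L^N/N\le G_B+B/N$. For the first part take $B=N^{\kappa/3}$ and $\tau=N^{-\alpha}$. This gives $EL^N(1-\tau)\le CN^{1-\kappa/6}$, and Markov's inequality applies. For the second part take $B=2/(\varepsilon\tau^6)$. ∎

The second theorem describes all optimal flows.

**Theorem 2.** *Let $(x,a)$ be an optimal flow. There is a measurable $\psi(t)\in\mathcal P$ such that, for almost every $t$,*
$$a_{ij}=\Delta_{ij}\psi\ \text{ whenever }\rho_i\rho_j>0,\qquad k\psi_k\le\frac2{1-t}\ \text{ for all }k,\qquad \Gamma(x,\psi)\ge\frac4{3(1-t)} .$$
*In particular $ij\,a_{ij}\le2(i+j)/(1-t)$ for finite $i,j$ with $\rho_i\rho_j>0$. For every $t<1$,*
$$\rho_\infty(x(t))=0,\qquad (1-t)^{-2}\le\chi(x(t))\le(1-t)^{-4}.$$

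So the gel jumps from $0$ to $1$ at the deadline. By comparison, constant thresholds give the Erdős–Rényi process. There the gel grows continuously and the susceptibility diverges with exponent $1$.

The third theorem connects the two systems.

**Theorem 3.** *Optimal flows exist, and under (H1)–(H3) we have $|V^N-\gamma|\le CN^{-\kappa}$. For any policies with $\eta_N\to0$, the distance from $X^N$ to the set of optimal paths $x$, in the norm $\sup_t\|\cdot\|_1$, tends to $0$ in probability.*

#### Auxiliary results

The central step concerns the first auxiliary system. Its estimates are uniform in $K$ and in the initial state.

**Proposition 1.** *From every $(t_0,z_0)\in[0,1]\times S_K$ there is an optimal control $b=\Delta\psi$, where*
$$\dot\psi_k=\frac k2\sum_{j\in I_K}\rho_j(z)\big[(\Delta_{kj}\psi)^2-\psi_j^2\big],\qquad \psi_k(1)=\frac2{\sigma k},\qquad k\le K. \tag{4}$$
*It satisfies $\psi(t)\in\mathcal P$ and $\psi_1(t)\le2/\theta(t)$. If $\chi_K(z_0)\le1/(32\sigma)$, then*
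$$\Gamma(z_0,\psi(t_0))\ge\big(\tfrac34(1-t_0)+\sigma\big)^{-1}. \tag{5}$$
*If $z_0$ is interior and $W(t_0,\cdot)$ is differentiable there, then $DW(t_0,z_0)=\psi(t_0)$.*

The constant $2$ is sharp: when $\rho_\infty=1$, the solution of (4) is $\psi_k=2/(k\theta)$.

Define the *overpayment* of a policy by
$$\mathcal E=\frac1N\sum_{\text{merges}}\Big(p-\frac2{1-t}\Big(\frac1i+\frac1j\Big)\Big)_+,$$
where $t,p,i,j$ are the time, the scaled price and the two sizes of the merge.

**Proposition 2.** *For $2^{20}\le K<N$, every policy satisfies*
$$EJ\ge W_K+E\mathcal E-3/K-CK^7N^{-1/4}.$$

**Proposition 3.** *For $2^{20}\le K<N$,*
$$V^N\le W_K+CK^{-1/20}+CK^7N^{-1/4}.$$

Taking $K=\lceil N^{1/30}\rceil$ in these two propositions gives, for every policy and all large $N$,
$$E\mathcal E\le\eta+CN^{-\kappa}. \tag{6}$$

### 3.2 Constructing an asymptotically optimal policy

The bound of Proposition 3 is achieved as follows.

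- Take $\psi$ from Proposition 1 with $(t_0,z_0)=(0,e_1)$, and put $T=1-\sigma^{1/4}$.
- At times $t\le T$, merge coalitions of sizes $i,j$ when offered $p\le\Delta_{ij}\psi(t/T)/T$.
- After $T$, merge any two coalitions when offered $p\le40/(1-t)$.

In model (R) we add the safety rule of Lemma 5 below, which guarantees a single coalition at time $1$.

## 4 Proofs

### 4.1 Invariance of the cone

We prove Proposition 1.

*Step 1: the cone.* Fix any continuous path $z$ in $S_K$ and solve (4) backward. Put $c_k=k\psi_k$, so that $c_k=0$ for $k>K$. Then
$$\dot c_k=\frac12\sum_{j\in I_K}\rho_j\,g_{kj},\qquad g_{kj}=r_{kj}^2+2kr_{kj}\psi_j,\qquad r_{kj}=k(\psi_k-\psi_{k+j}).$$
The terminal value lies in the cone $\{c_1\ge\dots\ge c_K\ge0\}$.

We use Nagumo's theorem [16] in the following form. A polyhedral cone is invariant under a vector field, continuous in time and locally Lipschitz in space, if at each point of the cone the field does not decrease any defining linear form that vanishes there. We apply it backward in time.

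If $c_K=0$, then $r_{Kj}=0$ for all $j$, so $\dot c_K=0$.

Now suppose that $c_k=c_{k+1}$ for some $k<K$, at a point of the cone. We need $\dot c_k\le\dot c_{k+1}$, and we show that $g_{kj}\le g_{k+1,j}$ for each $j$. For $j=\infty$ both equal $c_k^2$. For finite $j$ put $d=c_{k+j}$, so that
$$c_{k+j+1}\le d\le\min(c_k,c_j).$$
For real $s\in[k,k+1]$ define
$$q=\frac{j}{s+j},\qquad r=c_k-(1-q)d,\qquad g(s)=r^2+2sr\psi_j .$$
Then $r\ge qd\ge0$ and $g(k)=g_{kj}$. Also $r_{k+1,j}\ge r(k+1)$, whence $g_{k+1,j}\ge g(k+1)$. We have $r'=-q^2d/j$ and $sr'=-q(1-q)d$. Using $qd\le r$ and $\psi_j\ge d/j$,
$$\tfrac12g'(s)=\psi_j\big(r-q(1-q)d\big)-\frac{q^2dr}{j}\ \ge\ \frac dj\,(qr-q^2r)\ \ge\ 0 .$$
Hence $\psi(t)\in\mathcal P$ for as long as the solution exists.

By Lemma 1 and (4), $\dot c_k\ge c_k^2/2$. The function $2/\theta$ satisfies this with equality and has the same terminal value. Therefore $c_k\le2/\theta$, and the solution exists on the whole interval. In particular $0\le\Delta_{ij}\psi\le4/\sigma$.

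*Step 2: optimality.* The auxiliary problem has smooth data, dynamics affine in $b$, a cost convex in $b$ and a compact convex control set. We use the following standard facts for such problems [5, Chapter 7], cutting off the data outside a neighborhood of $S_K$:

- optimal controls exist and satisfy Pontryagin's principle;
- $W$ is Lipschitz, and satisfies the Hamilton–Jacobi–Bellman equation wherever it is differentiable;
- if $W(t_0,\cdot)$ is differentiable at $z_0$, its gradient is the initial value of the adjoint of any optimal control.

Let $z_0$ be interior, so that all $\rho_i$, $i\in I_K$, remain positive. By Pontryagin's principle, $b_{ij}$ maximizes $b\,\Delta_{ij}\psi-b^2/2$ over $[0,4/\sigma]$. The adjoint solves
$$\dot\psi_k=k\sum_j\rho_j\big[\ell(\Delta_{kj}\psi)-\ell(\psi_j)\big],\qquad \ell(r)=\max_{0\le b\le4/\sigma}\big(br-b^2/2\big),$$
with the terminal value in (4). Since $\ell(r)=r^2/2$ on $[0,4/\sigma]$, the solution from Step 1 solves this equation. By uniqueness it is the adjoint, and $b=\Delta\psi$.

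For $z_0$ on the boundary, take interior points converging to $z_0$. The corresponding pairs $(z,\psi)$ are bounded and equi-Lipschitz. A limit point solves the same equations, and it is optimal because $W$ is continuous.

*Step 3: the lower bound.* Differentiate $\Gamma=\sum_kk^2\psi_kz_k$ using (1) and (4), and symmetrize in $i,j$. The identity
$$(\Delta_{ij}\psi)^2-\psi_j^2-2(\psi_i-\psi_{i+j})\Delta_{ij}\psi=-(\psi_i-\psi_{i+j})^2$$
gives
$$\dot\Gamma=\frac14\sum_{i,j\le K}\rho_i\rho_j\Theta_{ij}-\frac12\rho_\infty\sum_{i\le K}\rho_ic_i^2,$$
where
$$\Theta_{ij}=4ij\,\psi_{i+j}\Delta_{ij}\psi-i^2(\psi_i-\psi_{i+j})^2-j^2(\psi_j-\psi_{i+j})^2 .$$
Let $i\ge j$, $q=j/(i+j)\le\frac12$ and $d=c_{i+j}$, so that $0\le d\le c_i\le c_j$. Then
$$\Theta_{ij}=4d\big(qc_i+(1-q)c_j-q(1-q)d\big)-\big(c_i-(1-q)d\big)^2-(c_j-qd)^2 .$$
This is nondecreasing in $d\in[0,c_i]$. Evaluating at $d=c_i$,
$$\Theta_{ij}-3c_ic_j\le2q^2c_i^2+(1-2q)c_ic_j-c_j^2\le(2q^2-2q)c_j^2\le0 .$$
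Thus $\dot\Gamma\le\frac34\Gamma^2$.

By Lemma 2 and $K=\sigma^{-5}$,
$$\rho_\infty(z(1))\le\frac{\chi_K(z(1))}K\le\frac{\chi_K(z_0)}{K}\Big(\frac2\sigma\Big)^4=16\sigma\chi_K(z_0).$$
If this is at most $1/2$, then $\Gamma=\frac2\sigma(1-\rho_\infty)\ge1/\sigma$ at time $1$. Integrating $\dot\Gamma\le\frac34\Gamma^2$ backward gives (5). ∎

Since $W(0,0)=0$ and $\partial_1W(0,\cdot)\le2$, we also have $W_K\le2$.

### 4.2 A smooth subsolution

Smoothing a value function to obtain a subsolution is a familiar device in mean field control; see [7]. Here it also preserves the cone.

**Lemma 3.** *There is a Lipschitz function $\phi$ on $[0,1]\times S_K$, with continuous gradient $D\phi$ in $z$, such that:*

- **(a)** *$D\phi\in\mathcal P$, $\ \partial_1\phi\le2/\theta$, and $\|D\phi(t,z)-D\phi(t,z')\|_\infty\le2K^4\|z-z'\|_1$;*
- **(b)** *$\phi(t_2,z)-\phi(t_1,z)\ge\int_{t_1}^{t_2}H(z,D\phi(t,z))\,dt$ for $t_1\le t_2$;*
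- **(c)** *$\phi(0,e_1)-\phi(1,0)\ge W_K-3/K$;*
- **(d)** *if $\chi_K(z)+1\le1/(32\sigma)$, then $\Gamma(z,D\phi(t,z))\ge(\frac34(1-t)+\sigma)^{-1}-2\sigma$.*

*Proof.* Let $\xi$ be uniform on $[0,K^{-2}]^K\subset S_K$, and set
$$z^\xi=(1-1/K)z+\xi/K,\qquad \phi(t,z)=E\,W(t,z^\xi).$$
The point $z^\xi$ is almost surely interior, and it is uniform on a cube of side $K^{-3}$. Hence $D\phi=(1-1/K)E\,DW(t,z^\xi)$.

Translating the cube by $v$ changes its uniform law by at most $K^3\|v\|_1$ in total variation. With Proposition 1 and the convexity of $\mathcal P$, this gives (a). Joint continuity of $D\phi$ follows from (a) and the continuity of $\phi$.

Almost everywhere, $\partial_tW=H(z,DW)$. Moreover $\rho_i(z^\xi)\ge(1-1/K)\rho_i(z)$ for every class $i$, including $\infty$. By Jensen's inequality,
$$E\,H\big(z^\xi,DW(t,z^\xi)\big)\ge(1-1/K)^2E\,H\big(z,DW(t,z^\xi)\big)\ge H(z,D\phi(t,z)).$$
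Fubini's theorem yields (b).

Since $W$ is nondecreasing in each coordinate,
$$\phi(0,e_1)\ge W(0,(1-1/K)e_1)\ge W_K-2/K.$$
The terminal condition gives $\phi(1,0)\le1/K$. This proves (c).

Finally, $\chi_K(z^\xi)\le\chi_K(z)+1$ and
$$\Gamma(z,D\phi)\ge E\,\Gamma\big(z^\xi,DW(t,z^\xi)\big)-\frac2{K\sigma},$$
so (d) follows from (5). ∎

Let $(x,a)$ be any flow and put $\psi^K(t)=D\phi(t,\pi_Kx(t))$. By (b) and (1), for almost every $t$,
$$\frac d{dt}\phi(t,\pi_Kx)\ge\tfrac14\|\Delta\psi^K\|_x^2-\tfrac12\langle a,\Delta\psi^K\rangle_x=\tfrac14\|a-\Delta\psi^K\|_x^2-\tfrac14\|a\|_x^2 .$$
Integrating and using (c),
$$\mathcal A(x,a)\ge W_K-\frac3K+\frac14\int_0^1\|a-\Delta\psi^K\|_x^2\,dt. \tag{7}$$

### 4.3 Bounds for the offers

In this subsection $N$ is large. The offers of a pair $e$ have predictable intensity $\lambda_t(e)\,dt\,dp/N$. In (P), $\lambda_t(e)=1$. In (R), $\lambda_t(e)=\mathbf 1\{T_e\ge t\}/(1-t)$ and $p\le N$.

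For sets of players $A,A'$, let $\lambda_t(A,A')$ be the sum of $\lambda_t(uv)$ over $u\in A$ and $v\in A'$ with $u\ne v$. Consider the following conditions, for all $A,A',u$:
$$\big|\lambda_t(A,A')-|A||A'|\big|\le\frac{5N^{3/2}}{1-t}, \tag{8}$$
$$\lambda_t(A,A^c)\ge\frac{|A|N}4\quad\text{if }|A|\le N/2, \tag{9}$$
$$\sum_{v\ne u}\lambda_t(uv)\le\frac65N. \tag{10}$$
In (P) they always hold, and we put $\zeta=1$. In (R), let $t^*=1-N^{-1/2}$, and let $\zeta$ be the infimum of the times at which one of them fails, capped at $t^*$. Then
$$P(\zeta<t^*)\le N^{-2}. \tag{11}$$

To see this, fix $t\le t^*$. The count $(1-t)\lambda_t(A,A')$ is a sum of at most $N^2/2$ independent variables in $[0,2]$. By Hoeffding's inequality, it deviates from its mean by more than $3N^{3/2}$ with probability at most $2e^{-9N}$. The counts in (9) and (10) are binomial. By Chernoff's bound, they deviate by a tenth of their means with probability at most $2e^{-c|A|\sqrt N}$ and $2e^{-c\sqrt N}$ respectively. Take a union bound over the sets and over a time grid of mesh about $1/N$. The counts are monotone in $t$, so (11) follows.

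**Lemma 4.** *Let $K\ge1$ and $1\le M\le N$. Let $h_t(i,j,p)$ be predictable and symmetric in $i,j\in I_K$, with $|h|\le M$ and $h=0$ for $p>M$. Evaluate $h$ at an offer using the classes of the coalitions of its endpoints just before it arrives. Then*
$$E\sup_t\Big|\frac1N\sum_{\text{offers up to }t}h-\frac12\int_0^t\sum_{i,j\in I_K}\rho_i\rho_j\int_0^\infty h_s(i,j,p)\,dp\,ds\Big|\le CK^2M^2N^{-1/4},$$
*where $\rho=\rho(\pi_KX^N(s))$.*

*Proof.* Let $A_i$ be the set of players of class $i$. The compensator of the sum is the stated integral with $\rho_i\rho_j$ replaced by $\lambda_s(A_i,A_j)/N^2$. The expected number of offers with $p\le M$ is at most $NM/2$. By Doob's inequality, the martingale part contributes at most $CM^{3/2}N^{-1/2}$.

In (P), the compensator differs from the integral by at most $M^2/N$. In (R), by (8), the difference up to time $\zeta$ is at most $CK^2M^2N^{-1/2}\log N$. On $[\zeta,t^*]$ both vary by at most $M^2\log N$, and (11) applies. On $[t^*,1]$ both have expected variation at most $M^2N^{-1/2}$, since $E\lambda_t(e)=1$. ∎

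**Lemma 5.** *Let $N^{-1/4}\le\tau\le1$. Suppose that a rule used on $[0,1-\tau]$ spends $J_0$ and leaves $Y+1$ coalitions. Then*
$$V^N\le EJ_0+\frac{50\,EY}{N\tau}+CN^{-1/4}.$$

*Proof.* Follow the rule until $1-\tau$, and then merge whenever $p\le40/(1-t)$. In (R), override both instructions from time $\zeta$ onward, including at $\zeta$, and accept every offer joining two coalitions. By (9), the pairs with $T_e\ge\zeta$ form a connected graph. Hence this safety rule always produces a single coalition.

For $t\ge1-\tau$, let $Y_t$ be the number of coalitions minus one if $t<\zeta$, and $0$ otherwise. At least $Y_t$ coalitions have size at most $N/2$. By (9), merges occur at rate at least
$$\frac{40}{N(1-t)}\cdot\frac12\cdot\frac{Y_tN}4=\frac{5Y_t}{1-t}.$$
Thus $EY_t\le((1-t)/\tau)^5EY$. In (P) this shows that a single coalition is reached by time $1$ almost surely.

The expected price paid during $(1-\tau,\zeta)$ is at most
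$$\frac{40}N\Big(\frac{EY}\tau+\int_{1-\tau}^1\frac{EY_t}{(1-t)^2}\,dt\Big)\le\frac{50\,EY}{N\tau}.$$
In (R) each price is at most $1$. So the safety rule adds at most $N\cdot N^{-2}+N(N^{-1/2}/\tau)^5\le2N^{-1/4}$ in expectation. ∎

### 4.4 Lower bound for the value

We prove Proposition 2. Put $Z=\pi_KX^N$ and $\psi(t)=D\phi(t,Z(t-))$. Then $Z(0)=e_1$ and $Z(1)=0$.

By Lemma 3(a), a merge of sizes $i,j$ changes $\phi(t,Z)$ by $-\Delta_{ij}\psi/N$, up to an error $18K^4/N^2$. There are fewer than $N$ merges. Using Lemma 3(b) between merges, and then Lemma 3(c),
$$\frac1N\sum_{\text{merges}}\Delta\psi\ge W_K-\frac3K+\int_0^1H(Z,\psi)\,dt-\frac{18K^4}N .$$
Next, $p=\Delta\psi+(p-\Delta\psi)_+-(\Delta\psi-p)_+$ and $\Delta_{ij}\psi\le\frac2{1-t}(\frac1i+\frac1j)$. Therefore
$$J\ge\frac1N\sum_{\text{merges}}\Delta\psi+\mathcal E-\frac1N\sum_{\text{all offers}}(\Delta\psi-p)_+ .$$
By Lemma 4 with $M=4/\sigma$, the last sum, including its factor $1/N$, has expectation within $CK^3N^{-1/4}$ of $E\int_0^1H(Z,\psi)\,dt$. Combining the two displays proves the proposition. ∎

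### 4.5 Upper bound for the value

We prove Proposition 3. Use the rule of Section 3.2 on $[0,T]$, and note that $T\ge1/2$. Let $z$ be the optimal path from $e_1$, with $b=\Delta\psi$. Put $Z(s)=\pi_KX^N(Ts)$.

Apply Lemma 4, with $M=8/\sigma$, to the increment of each coordinate. Offers inside one coalition cause no merge, and they affect this sum only if the coalition has size at most $K$. The expected number of such offers with $p\le M$ up to time $T$ is at most $CK^2$. Hence
$$Z(s)=e_1+\int_0^sf(Z,b)\,dr+R(s),\qquad E\sup_s\|R(s)\|_1\le CK^3\sigma^{-2}N^{-1/4}.$$

We need a stability constant that is polynomial in $K$. The sign argument below is the usual one for coagulation equations [4], combined with the special form of $b$. Let $y=Z-z-R$, which is absolutely continuous. Put $\delta=\rho(Z)-\rho(z)$ and $\bar\rho=\frac12(\rho(Z)+\rho(z))$. Then
$$\dot y_k=\sum_{i+j=k}b_{ij}\delta_i\bar\rho_j-\delta_k\sum_{j\in I_K}b_{kj}\bar\rho_j-\bar\rho_k\sum_{j\in I_K}b_{kj}\delta_j .$$
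Multiply by $\operatorname{sgn}y_k$ and sum over $k\le K$. Since $\delta_k\operatorname{sgn}y_k\ge|\delta_k|-2k|R_k|$, the first two terms together contribute at most $8K\|R\|_1/\sigma$. Since $\sum_{j\in I_K}\delta_j=0$,
$$\Big|\sum_{j\in I_K}b_{kj}\delta_j\Big|=\Big|\sum_{j\le K}(\psi_j-\psi_{k+j})\delta_j\Big|\le\frac2\theta\|Z-z\|_1 .$$
It follows that
$$\frac d{ds}\|y\|_1\le\frac2\theta\|y\|_1+\frac{10K}\sigma\|R\|_1 .$$
As $\exp\int_0^12/\theta\le4/\sigma^2$, Gronwall's lemma gives
$$E\sup_s\|Z(s)-z(s)\|_1\le CK^5N^{-1/4}.$$

Apply Lemma 4 to the prices paid. The function $z\mapsto\|b\|_z^2$ is $CK\sigma^{-2}$-Lipschitz, so
$$EJ_0\le W_K/T+CK^7N^{-1/4}.$$
The terminal penalty is at most $W_K\le2$. By the Cauchy–Schwarz inequality,
$$\sum_kz_k(1)\le\Big(\sum_k z_k(1)/k\Big)^{1/2}\le\sqrt\sigma.$$
There are at most $N/K$ coalitions of size greater than $K$. Thus
$$EY/N\le\sqrt\sigma+1/K+CK^5N^{-1/4}.$$
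Lemma 5 with $\tau=\sigma^{1/4}=K^{-1/20}$ completes the proof. ∎

### 4.6 Proof of Theorem 1

Enlarging $C$, we may assume that $N$ is large. If $\tau^{-6}\ge N$, then either the right side exceeds $1$ or $G_B=0$. So assume $\tau>N^{-1/6}$, which implies $1-\tau<t^*$.

In the second auxiliary system let $A_u$ be the block of player $u$, and put $\tilde\chi=N^{-1}\sum_u|A_u|$. Joining two blocks $A,A'$ increases $\tilde\chi$ by $2|A||A'|/N$. By (3) and (10), the drift of $\tilde\chi$ before time $\zeta$ is at most
$$\sum_{\{u,v\}}\lambda_t(uv)\,\frac{5}{2N(1-t)}\Big(\frac1{|A_u|}+\frac1{|A_v|}\Big)\frac{2|A_u||A_v|}N
=\frac5{N^2(1-t)}\sum_u|A_u|\sum_{v\ne u}\lambda_t(uv)\le\frac{6\tilde\chi}{1-t}.$$
Therefore $E\tilde\chi(\zeta\wedge(1-\tau))\le\tau^{-6}$. By (11), the expected fraction of players in blocks of size greater than $B$ at time $1-\tau$ is at most $\tau^{-6}/B+N^{-2}$.

Call a block at time $1-\tau$ *marked* if it contains an endpoint of a merge dropped by that time. An unmarked block is a whole coalition.

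Consider a dropped merge between blocks $A,A'$. It violates (3), and the two coalitions it merges are at least as large as $A$ and $A'$. So it contributes at least $\frac1{2N}(1/|A|+1/|A'|)$ to $\mathcal E$. Blocks only grow, and hence
$$\frac1N\sum_{A\text{ marked}}\frac1{|A|}\le2\mathcal E .$$
Since $|A|\le B^2/|A|$ when $|A|\le B$, marked blocks of size at most $B$ contain at most a fraction $2B^2\mathcal E$ of the players.

A player in a coalition of size greater than $B$ lies either in a block of size greater than $B$, or in a marked block of size at most $B$. Consequently
$$EG_B(1-\tau)\le\frac1{B\tau^6}+N^{-2}+2B^2E\mathcal E,$$
and (6) finishes the proof. ∎

### 4.7 Proof of Theorem 3

We extract limits along individual outcomes, following an idea of Riordan and Warnke [14].

**Lemma 6.** *For any sequence of policies, let $\Omega_N$ be events on which $J$ is uniformly bounded, with $\limsup P(\Omega_N)>0$. Along a subsequence there are outcomes $\omega_N\in\Omega_N$ such that $X^N(\omega_N)$ converges uniformly in $\ell^1$ to the path of a flow with $\mathcal A\le\liminf J(\omega_N)$.*

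*Proof.* Choose a countable dense family of nonnegative, symmetric, continuous functions $b$ on $[0,1]\times\bar{\mathbb N}^2$, each depending on the sizes only through their classes in some $I_K$. By Lemma 4 and a diagonal argument, we can choose the outcomes so that, for every $b$ in the family,
$$\frac1N\sum_{\text{offers}}(b-p)_+-\frac14\int_0^1\|b\|_{X^N}^2\,dt\to0 .$$
We may also assume that $J(\omega_N)\to J_\infty$.

Let $\nu^N$ put mass $1/N$ at $(t,i,j)$ and at $(t,j,i)$ for each merge. These measures have mass at most $2$ on a compact space, so we may assume that $\nu^N\to\nu$ weakly. We have
$$X_k^N(t)=\mathbf 1\{k=1\}-\frac12\int_{[0,t]\times\bar{\mathbb N}^2}\Delta e_k\,d\nu^N,$$
and $\Delta e_k$ is continuous. Hence $X^N(t)$ converges to some $x(t)\in S$, except possibly at the countably many times charged by $\nu$.

Let $\mu$ be the measure $\rho_i(x(t))\rho_j(x(t))\,dt$. Summing $p\ge b-(b-p)_+$ over the merges and passing to the limit gives
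$$J_\infty\ge\frac12\int b\,d\nu-\frac14\int b^2\,d\mu .$$
By density and scaling, $\int b\,d\nu\le2\sqrt{J_\infty}\,\|b\|_{L^2(\mu)}$ for all continuous symmetric $b\ge0$. By the Riesz representation theorem, $\nu=a\mu$ with $\frac14\int a^2d\mu\le J_\infty$.

In particular $\nu$ charges no single time, so each coordinate converges uniformly. The tails satisfy $\sum_{k>B}X_k^N\le1/B$, so the convergence holds in $\ell^1$. The limit solves (1), and $x(1)=0$. ∎

Applied to $\{J\le M\}$ with $M<\gamma$, the lemma gives $P(J\le M)\to0$ for every sequence of policies. So $\gamma\le\liminf V^N$. Together with (7) and Proposition 3, this yields
$$W_K-3/K\le\gamma\le W_K+CK^{-1/20}. \tag{12}$$
Propositions 2 and 3 with $K=\lceil N^{1/30}\rceil$ now give $|V^N-\gamma|\le CN^{-\kappa}$.

Suppose $\eta_N\to0$. Then $EJ\to\gamma$, and $P(J\le M)\to0$ for each $M<\gamma$. Hence $J\to\gamma$ in probability. Choose $\varepsilon_N\to0$ with $P(J\le\gamma+\varepsilon_N)\to1$. Lemma 6 applied to these events produces an optimal flow.

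Finally, suppose that along a subsequence $X^N$ stayed a fixed distance from all optimal paths with probability bounded below. Intersect this event with $\{J\le\gamma+\varepsilon_N\}$. Lemma 6 then gives outcomes in it converging to an optimal path, a contradiction. ∎

### 4.8 Proof of Theorem 2

Let $(x,a)$ be optimal. By (7) and (12),
$$\int_0^1\|a-\Delta\psi^K\|_x^2\,dt\to0\qquad\text{as }K\to\infty .$$
By Lemma 3(a), the functions $(1-t)k\psi^K_k(t)$ take values in $[0,2]$ and are nonincreasing in $k$. Along a subsequence they converge weak-* in $L^\infty(0,1)$, for every $k$. Write the limits as $(1-t)k\psi_k(t)$.

For almost every $t$ we then have $\psi(t)\in\mathcal P$ and $k\psi_k\le2/(1-t)$. Also $a_{ij}=\Delta_{ij}\psi$ whenever $\rho_i\rho_j>0$.

By Lemma 2, $\dot\chi_B\le4\chi_B/(1-t)$, and $\chi_B(e_1)=1$. Hence $\chi_B(x(t))\le(1-t)^{-4}$ for all $B$. Letting $B\to\infty$ gives $\rho_\infty(x(t))=0$ and $\chi(x(t))\le(1-t)^{-4}$ for $t<1$.

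Fix $\tau>0$. By the bound just proved, Lemma 3(d) applies on $[0,1-\tau]$ for all large $K$. On that interval,
$$\sum_{k>B}k\psi^K_k\rho_k\le\frac{2}{B\tau^5},$$
uniformly in $K$. We can therefore pass to the weak-* limit in Lemma 3(d), which gives $\Gamma(x,\psi)\ge4/(3(1-t))$ almost everywhere.

Finally, integrate (2) and let $B\to\infty$ by monotone convergence. This shows that $\chi(x(t))$ is absolutely continuous on $[0,1-\tau]$. By Lemma 1,
$$\dot\chi=\sum_{i,j<\infty}ij\,a_{ij}\rho_i\rho_j\ \ge\ \frac34\sum_{i,j<\infty}ij(\psi_i+\psi_j)\rho_i\rho_j=\frac32\,\Gamma\chi\ \ge\ \frac{2\chi}{1-t}.$$
Since $\chi(e_1)=1$, we obtain $\chi(x(t))\ge(1-t)^{-2}$. ∎
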